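\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\zc}{\check{z}}
\newcommand{\ez}{\check{e}_z}
\newcommand{\setSi}{\mathbb{S}_{(i)}}
\newcommand{\setSii}{\mathbb{S}_{(ii)}}
\newcommand{\setP}{\mathbb{P}}
\newcommand{\setPc}{\overline{\mathbb{P}}}
\newcommand{\aof}{\kappa_A^O}

\title{\LARGE \bf Stability and Equilibria of a Safe Aerial Force Controller\\ via Direct Comparison of Velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the stability and equilibrium results of Chaikalis, Gon\c{c}alves, Evangeliou, Tzes and Khorrami for a kinematically controlled aerial manipulator that presses on a plane. Their controller solves a Quadratic Program (QP) with a Control Barrier Function (CBF) constraint, and their analysis works through its Karush--Kuhn--Tucker (KKT) system. The present proof has no multipliers: it compares the optimal velocity with a few explicit ones. On the closed safe set, the force Lyapunov function decreases whenever the robot moves. The alignment error does not increase there, provided that the vehicle's velocity normal to the plane is unlimited, or that its limits admit the requested approach velocity. The equilibria are characterized exactly when two shaping functions have positive slope, a condition that the original proof also uses and that cannot be omitted.
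\end{abstract}

\section{Introduction}

An aerial vehicle that carries a robotic arm can inspect or work on a surface by pressing a tool against it. For the contact to be safe, the tool should reach the surface only after it is nearly aligned with its target. The controller of \cite{source} obtains this behavior without a planner. At each configuration, a QP asks the tool to move towards the depth that yields the desired force, while a CBF constraint ties the permitted distance $Z$ to the alignment error $A$.

The main theoretical result of \cite{source} is its description of the closed loop, stated there as Propositions 7--9. The force Lyapunov function decreases. So does the alignment error, if the vehicle's normal velocity is unlimited. Finally, the robot stops exactly on two explicit sets, one where the desired force is attained and one where the alignment is stuck.

This work derives these statements from one feature of the QP. \emph{Translating the vehicle along the normal of the plane sets $\dot Z$ at will, leaves $\dot A$ unchanged, and is not penalized by the regularization.} Hence a motion that fails to improve the alignment can be replaced by a translation that costs no more. Conversely, on the barrier, a motion that improves the alignment can be completed by a translation into a permitted approach. The first observation gives the decrease of $A$, and the second gives the equilibria.

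\section{Related Work and Contribution}

CBF-based QPs can create equilibria that do not solve the task. Reis, Aguiar and Tabuada \cite{reis} showed that these may be asymptotically stable. Characterizations for several QP designs appear in \cite{tan,circ,mestres}, and Allibhoy and Cort\'es \cite{sgf} identify the equilibria of their safe gradient flow with the KKT points of a nonlinear program. These analyses rely on multipliers or on formulas for the QP solution.

The closest work is \cite{source} itself, which contains the only proof of its Propositions 7--9 known to the author. That proof introduces $2n+1$ multipliers for a robot with $n$ coordinates. For the alignment error, it eliminates the barrier multiplier, pairs the stationarity equation with the velocity, and treats two cases. For the equilibria, it reduces the KKT system to a second system (its Lemma 5), which it then decodes condition by condition.

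Several ingredients below are not new. The comparison with the zero velocity and the kinematic derivatives are those of \cite{source}. That paper also singles out the normal coordinate, using it to solve for the barrier multiplier. Testing optimality along feasible directions is classical \cite[Sec.~4.2.3]{boyd}. The side results on continuity and invariance follow standard arguments, for which see \cite{regularity,konda}. All of these steps are proved here.

This work contributes the following:
\begin{itemize}
\item A proof of the alignment result by a single comparison of costs. It also covers the boundary of the safe set, and finite limits on the normal velocity that admit the requested approach velocity.
\item A direct proof of the equilibrium characterization. The KKT theorem, the multipliers and the reduced system all disappear, and both implications are obtained together.
\item An example showing that the positive-slope condition in that characterization cannot be omitted, together with the exact equilibrium set when it fails.
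\end{itemize}

Sections \ref{sec:not}--\ref{sec:ctrl} fix the notation, the model and the controller. Section \ref{sec:analysis} states the results, Section \ref{sec:example} gives the example and Section \ref{sec:concl} concludes. The propositions are proved in Appendix A and the one lemma in Appendix B.

\section{Mathematical notation}
\label{sec:not}

Inequalities between vectors hold entry by entry. The vector $e_3$ is the third standard basis vector of $\mathbb{R}^n$, and $\ez=[0\ 0\ 1]^\top$. For a function $f$ of the configuration $q$ and a velocity $\mu\in\mathbb{R}^n$, write
\[
\partial_i f\triangleq\frac{\partial f}{\partial q_i},\qquad \dot f[\mu]\triangleq\nabla f(q)^\top\mu .
\]
The argument $q$ is usually suppressed.

The following terms come from \cite{source}. A scalar function is \emph{$\kappa$-like} when it is continuous and non-decreasing and vanishes exactly at $0$. It is \emph{strictly $\kappa$-like} when it is also differentiable and strictly increasing. A differentiable function $V\ge0$ is \emph{Lyapunov-like} when each of $V$ and $\nabla V$ vanishes exactly at the origin.

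\section{Problem Statement \& Assumptions}

The model is that of \cite{source}. All quantities are measured in a frame attached to the plane, with origin at the target and outward normal $\ez$. The configuration is
\[
q=[x\ \ y\ \ z\ \ \psi\ \ q_5\ \cdots\ q_n]^\top ,
\]
where $(x,y,z)$ is the vehicle's position, $\psi$ its yaw, and $q_5,\dots,q_n$ the revolute or prismatic joints of the arm. The tool has position $(X,Y,Z)$ and unit axis $\zc$.

\begin{assumption}\label{as:kin}
Roll and pitch are constant, and the input is $\dot q$. $\qedsymbol$
\end{assumption}

Let $\check n_4$ be the unit axis of the yaw rotation. For $i\ge5$, let $\check n_i(q)$ be the unit axis of joint $q_i$ if it is revolute, and $0$ if it is prismatic. Put
\[
\omega_i\triangleq(\ez\times\check n_i)^\top\zc,\qquad i=4,\dots,n .
\]

\begin{assumption}\label{as:force}
The reaction force is a function $F(Z)$. For the desired force $F_d<0$ there is a depth $Z_d<0$ such that $\xi\mapsto F(Z_d+\xi)-F_d$ is $\kappa$-like. A number $Z_d^*\le Z_d$ is given. $\qedsymbol$
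\end{assumption}

Both assumptions hold throughout. The task is to reach $Z=Z_d$ with $X=Y=0$ and $\zc=-\ez$.

\section{Controller synthesis}
\label{sec:ctrl}

This section recalls the controller of \cite{source}.

\subsection{The force and alignment subtasks}

\begin{definition}
Let $\kappa_F:\mathbb{R}^2\to\mathbb{R}$ be continuous, and $\kappa$-like in its second argument. Set
\begin{align*}
k&\triangleq\kappa_F\big(Z,F(Z)-F_d\big),\\
V_F&\triangleq\int_{Z_d}^{Z}\kappa_F\big(s,F(s)-F_d\big)\,ds .\quad\qedsymbol
\end{align*}
\end{definition}

Thus $\dot V_F[\mu]=k\dot Z[\mu]$, and $k$ has the sign of $Z-Z_d$.

\begin{definition}
Let $V_A^{XY}:\mathbb{R}^2\to\mathbb{R}$ be Lyapunov-like, and let $\aof$ and $\kappa_A$ be strictly $\kappa$-like on $[0,\infty)$, with $V_A^{XY}$ and $\aof$ of class $C^1$. With $r_O\triangleq1+\ez^\top\zc\in[0,2]$, the \emph{alignment error} and the \emph{barrier} are
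\begin{align*}
A&\triangleq V_A^{XY}(X,Y)+\aof(r_O),\\
B&\triangleq Z-Z_d^*-\kappa_A(A).
\end{align*}
Write $c\triangleq\kappa_A'(A)\ge0$, so that $\dot B[\mu]=\dot Z[\mu]-c\dot A[\mu]$. $\qedsymbol$
\end{definition}

\subsection{Joint and velocity limits}

\begin{definition}\label{def:box}
Fix velocity limits $\underline u<0<\overline u$, of which those on $\dot z$ may be infinite, joint limits $\underline q_i<\overline q_i$ for $i\ge5$, and a gain $K_L>0$. For $i\le4$ let $\underline b_i\triangleq\underline u_i$ and $\overline b_i\triangleq\overline u_i$. For $i\ge5$ let
\begin{align*}
\underline b_i&\triangleq\max\big(\underline u_i,\,K_L(\underline q_i-q_i)\big),\\
\overline b_i&\triangleq\min\big(\overline u_i,\,K_L(\overline q_i-q_i)\big).
\end{align*}
The set of $\mu$ with $\underline b\le\mu\le\overline b$ is called the \emph{box}. $\qedsymbol$
\end{definition}

\subsection{Optimization-based controller}

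\begin{definition}
Let $E$ be a diagonal matrix whose third diagonal entry is zero and whose other diagonal entries are positive. A velocity $\mu$ is \emph{feasible} if it lies in the box and satisfies the CBF inequality
\begin{equation}\label{eq:cbf}
\dot Z[\mu]\ \ge\ c\dot A[\mu]-\kappa_B(B),
\end{equation}
where $\kappa_B:\mathbb{R}\to\mathbb{R}$ is $\kappa$-like. The control $u=u_H(q)$ is the feasible velocity that minimizes
\begin{equation}\label{eq:W}
W(\mu)\triangleq\big(\dot Z[\mu]+k\big)^2+\mu^\top E\mu .\quad\qedsymbol
\end{equation}
\end{definition}

\section{Controller Analysis}
\label{sec:analysis}

The kinematics enter through the following derivatives.

\begin{lemma}\label{lem:kin}
At every configuration:
\begin{itemize}
\item[(a)] $\dot Z[e_3]=1$ and $\dot A[e_3]=0$;
\item[(b)] $\partial_1A=\partial_2A=0$ if and only if $X=Y=0$, and in that case $\partial_iA=(\aof)'(r_O)\,\omega_i$ for all $i\ge4$. $\qedsymbol$
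\end{itemize}
\end{lemma}

\subsection{Feasibility, uniqueness and continuity}

\begin{definition}
The \emph{closed safe set} is
\[
\setPc\triangleq\{q\mid B\ge0,\ \ \underline q_i\le q_i\le\overline q_i\ \text{for all } i\ge5\}.
\]
The set $\setP$ is defined by the strict inequalities. $\qedsymbol$
\end{definition}

\begin{proposition}\label{prop:basic}
The minimizer $u_H(q)$ exists and is unique whenever some velocity is feasible. The velocity $0$ is feasible if and only if $q\in\setPc$, and it is strictly feasible if $q\in\setP$. $\qedsymbol$
\end{proposition}

The next proposition is included for completeness. The proofs of the main results do not use it.

\begin{proposition}\label{prop:side}
Let $b_i^*$ be $\underline b_i$ if $\partial_iB<0$, and $\overline b_i$ otherwise.
\begin{itemize}
\item[(a)] Some velocity is feasible if and only if $\underline b\le\overline b$ and $\dot B[b^*]\ge-\kappa_B(B)$.
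\item[(b)] If $\kappa_A$ is $C^1$, then $u_H$ is continuous on $\setP$.
\item[(c)] A differentiable solution of $\dot q=u_H(q)$ that starts in $\setPc$ stays there. The same holds for $\setP$ if $\kappa_B$ is locally Lipschitz. $\qedsymbol$
\end{itemize}
\end{proposition}

Each part has a proviso that \cite{source} leaves unstated. The box is empty if a joint is far enough outside its range. Continuity of the constraint \eqref{eq:cbf} involves $\kappa_A'$. And an inequality such as $\dot B\ge-\sqrt B$ does not by itself keep $B$ positive.

\subsection{Stability results and equilibrium point analysis}

The three propositions of this subsection are the main results. They give Propositions 7, 8 and 9 of \cite{source}, in that order. Call a velocity $\mu$ \emph{improving} if it is feasible and $k\dot Z[\mu]<0$.

\begin{proposition}\label{prop:force}
Let $q\in\setPc$ and $u=u_H(q)$. Then $\dot V_F[u]\le0$, with equality if and only if $u=0$. Moreover, $u=0$ if and only if no velocity is improving. $\qedsymbol$
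\end{proposition}

\begin{proposition}\label{prop:align}
Let $q\in\setPc$ and $u=u_H(q)$. Suppose that $\dot z$ is unlimited or, more generally, that $\underline u_3\le-k\le\overline u_3$. Then $\dot A[u]\le0$, with equality if and only if $Eu=0$. $\qedsymbol$
\end{proposition}

In \cite{source}, these two inequalities are stated on $\setP$, and the second for unlimited $\dot z$. The equilibria are described by the following sets.

\begin{definition}\label{def:sets}
The \emph{near-success set} $\setSi$ consists of the $q\in\setPc$ with $Z=Z_d$. The \emph{spurious set} $\setSii$ consists of the $q\in\setPc$ such that:
\begin{itemize}
\item[(a)] $Z>Z_d$ and $B=0$;
\item[(b)] $X=Y=0$;
\item[(c)] $\omega_4=0$, that is, $\ez$, $\zc$ and the yaw axis are coplanar;
\item[(d)] for each $i\ge5$: $\omega_i\ge0$ if $q_i=\underline q_i$, $\omega_i\le0$ if $q_i=\overline q_i$, and $\omega_i=0$ otherwise. $\qedsymbol$
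\end{itemize}
\end{definition}

These are the two sets of \cite{source}. In particular, at $Z=Z_d$ the condition $B\ge0$ is the alignment tolerance $\kappa_A(A)\le Z_d-Z_d^*$.

\begin{proposition}\label{prop:eq}
Suppose that $\kappa_A$ and $\aof$ have positive derivatives on $(0,\infty)$. Then $u_H(q)=0$ if and only if $q\in\setSi\cup\setSii$. $\qedsymbol$
\end{proposition}

Here the limits on $\dot z$ may be finite or infinite. The slope condition is also used in \cite{source}, where it is inferred from strict monotonicity. It does not follow from strict monotonicity, and the next section shows that it has to be assumed.

\section{Example with a Vanishing Slope}
\label{sec:example}

Take $V_A^{XY}=X^2+Y^2$, $\aof(s)=s/4$ and
\[
\kappa_A(s)=a\big(1+(s-1)^3\big),\qquad a>Z_d-Z_d^* .
\]
This $\kappa_A$ is strictly $\kappa$-like, but $\kappa_A'(1)=0$. Fix any yaw and any joint values within their limits. Choose $x,y$ so that $A=1$, which requires $X^2+Y^2\ge1/2$, and choose $z$ so that $Z=Z_d^*+a$. Then $B=0$, $k>0$ and $c=0$. Inequality \eqref{eq:cbf} reads $\dot Z[\mu]\ge0$, so no velocity is improving and $u_H(q)=0$. Yet $q$ belongs to neither set.

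The general case is no harder. Without the slope condition, the equilibria are the points of $\setSi\cup\setSii$ together with those $q\in\setPc$ for which $Z>Z_d$, $B=0$, and
\begin{equation}\label{eq:degenerate}
c=0\qquad\text{or}\qquad X=Y=(\aof)'(r_O)=0 .
\end{equation}
This is verified at the end of Appendix A. The functions used in the experiments of \cite{source} satisfy the slope condition.

\section{Conclusion}
\label{sec:concl}

The stability and equilibrium results of \cite{source} were proved by comparing velocities, without duality. The alignment result extends to limits on $\dot z$ that admit the requested approach velocity, and the equilibrium result holds under the positive-slope condition already used in the original proof. Both rest on the freedom to translate the vehicle along the normal of the plane.

\section*{Appendix A - Proofs of Propositions}

Throughout, $Q(\mu)\triangleq\dot Z[\mu]^2+\mu^\top E\mu$. Expanding \eqref{eq:W} gives
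\begin{equation}\label{eq:expand}
W(t\mu)-W(0)=2t\,k\dot Z[\mu]+t^2Q(\mu).
\end{equation}

\textbf{Proof of Proposition \ref{prop:basic}}: If $Q(\mu)=0$, then $\mu=\mu_3e_3$ and $\mu_3=\dot Z[\mu]=0$ by Lemma \ref{lem:kin}(a). So $Q$ is positive definite, and $W$ has exactly one minimizer on any nonempty closed convex set. The claims about $0$ follow by putting $\mu=0$ in \eqref{eq:cbf} and Definition \ref{def:box}. $\qedsymbol$

\medskip
\textbf{Proof of Proposition \ref{prop:side}}: (a) The supremum of $\dot B[\mu]$ over a nonempty box is $\dot B[b^*]$, and it is attained if finite.

(b) Let $q^\nu\to q$ in $\setP$ and $u^\nu=u_H(q^\nu)$. At $q^\nu$, the inequality $W(u^\nu)\le W(0)=k^2$ bounds $Eu^\nu$ and $\dot Z[u^\nu]$ uniformly in $\nu$, and hence bounds $u^\nu$. Any limit point $v$ is feasible at $q$. For $0<t<1$, the velocity $tu_H(q)$ is strictly feasible at $q$ because $0$ is, so it is feasible at $q^\nu$ for large $\nu$. Passing to the limit gives $W(v)\le W(tu_H(q))$ at $q$. Letting $t\to1$, uniqueness gives $v=u_H(q)$.

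(c) Along a solution, each $h$ among $B$, $q_i-\underline q_i$ and $\overline q_i-q_i$ satisfies $\dot h\ge-\alpha(h)$, where $\alpha(s)$ is $\kappa_B(s)$ or $K_Ls$. Thus $h$ increases whenever it is negative, so it cannot become negative. If $\alpha$ is locally Lipschitz, then on a compact time interval $\alpha(h)\le Lh$ for some $L$. Then $he^{Lt}$ is non-decreasing, so a positive $h$ stays positive. $\qedsymbol$

\medskip
\textbf{Proof of Proposition \ref{prop:force}}: Since $0$ is feasible, $W(u)\le W(0)$, and \eqref{eq:expand} gives
\[
\dot V_F[u]=k\dot Z[u]\le-Q(u)/2 .
\]
This proves the first claim, and shows that a nonzero $u$ is improving. Conversely, let $\mu$ be improving. For small $t>0$, the velocity $t\mu$ is feasible by convexity and $W(t\mu)<W(0)$ by \eqref{eq:expand}. Hence $u\ne0$. $\qedsymbol$

\medskip
\textbf{Proof of Proposition \ref{prop:align}}: If $Eu=0$, then $u$ is a multiple of $e_3$ and $\dot A[u]=0$. It remains to show that $\dot A[u]\ge0$ forces $Eu=0$.

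If $\dot A[u]\ge0$, then \eqref{eq:cbf} gives $\dot Z[u]\ge-\kappa_B(B)$. By Lemma \ref{lem:kin}(a), the translation $w=\dot Z[u]\,e_3$ therefore satisfies \eqref{eq:cbf}, and
\[
W(w)=W(u)-u^\top Eu .
\]
If $\dot z$ is unlimited, $w$ is feasible, so the optimality of $u$ gives $Eu=0$.

If $\dot z$ is limited, replace $w$ by $\sigma e_3$ with $\sigma=\max(-k,-\kappa_B(B))$. This is the cheapest multiple of $e_3$ that satisfies \eqref{eq:cbf}, so it costs no more than $w$. It lies in the box because $\sigma$ is between $0$ and $-k$. $\qedsymbol$

\medskip
\textbf{Proof of Proposition \ref{prop:eq}}: Either side of the equivalence implies $q\in\setPc$, so assume this. By Proposition \ref{prop:force}, it suffices to decide whether an improving velocity exists.

\smallskip
\underline{Case 1: $Z=Z_d$.} Here $k=0$, so none exists, and $q\in\setSi$.

\smallskip
\underline{Case 2: $Z<Z_d$, or $Z>Z_d$ and $B>0$.} For small $t>0$, the translation $-tk\,e_3$ lies in the box and satisfies \eqref{eq:cbf}, which reads $tk\le\kappa_B(B)$. It is improving, and $q$ is in neither set.

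\smallskip
\underline{Case 3: $Z>Z_d$ and $B=0$.} Here $k>0$. Also $\kappa_A(A)=Z-Z_d^*>0$, so $A>0$ and $c>0$. Inequality \eqref{eq:cbf} reads $\dot Z[\mu]\ge c\dot A[\mu]$, so every improving velocity has $\dot A[\mu]<0$.

Conversely, let $\mu$ be in the box with $\dot A[\mu]<0$. By Lemma \ref{lem:kin}(a), its third entry can be reset so that $\dot Z[\mu]=c\dot A[\mu]<0$, without changing $\dot A[\mu]$. A small positive multiple of the result is back in the box, and is improving. Therefore
\begin{equation}\label{eq:stuck}
u=0\iff\dot A[\mu]\ge0\ \text{ for all $\mu$ in the box.}
\end{equation}

The box is a product of intervals containing $0$, so \eqref{eq:stuck} can be tested one coordinate at a time. A joint at a limit can move only inwards, and every other coordinate can move both ways. Hence $u=0$ if and only if
\[
\begin{cases}
\partial_iA\ge0&\text{for a joint at its lower limit,}\\
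\partial_iA\le0&\text{for a joint at its upper limit,}\\
\partial_iA=0&\text{for every other coordinate.}
\end{cases}
\]
By Lemma \ref{lem:kin}, this is automatic for $i=3$, and for $i=1,2$ it says $X=Y=0$. Given that, $A>0$ implies $r_O>0$, so $\partial_iA$ has the sign of $\omega_i$ for $i\ge4$. The remaining conditions are then (c) and (d) of Definition \ref{def:sets}. Thus $u=0$ if and only if $q\in\setSii$. $\qedsymbol$

\medskip
\textbf{Verification of \eqref{eq:degenerate}}: The slope condition was used only in Case 3, and only to exclude the two alternatives in \eqref{eq:degenerate}. If $c=0$, then \eqref{eq:cbf} reads $\dot Z[\mu]\ge0$, so $u=0$. If $c>0$ and the second alternative holds, then $\nabla A=0$ by Lemma \ref{lem:kin}, so $u=0$ by \eqref{eq:stuck}. $\qedsymbol$

\section*{Appendix B - Proof of the Lemma}

\textbf{Proof of Lemma \ref{lem:kin}}: Translating the vehicle translates the tool without turning it. So $(X,Y,Z)-(x,y,z)$ and $\zc$ do not depend on $(x,y,z)$. This gives (a), and shows that $(\partial_1A,\partial_2A)$ is the gradient of $V_A^{XY}$ at $(X,Y)$. That gradient vanishes exactly when $X=Y=0$, and then $\nabla A=(\aof)'(r_O)\nabla r_O$ by the chain rule. For $i\ge4$, a unit rate of $q_i$ gives the tool the angular velocity $\check n_i$. Hence $\partial_i\zc=\check n_i\times\zc$ and $\partial_ir_O=\ez^\top(\check n_i\times\zc)=\omega_i$. $\qedsymbol$

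\end{document}
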